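# Short Descent Paths in Low-Rank Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substituting $X=RR^T$, with $R\in\Re^{n\times r}$, turns a semidefinite program with $m$ equality constraints into a nonconvex problem. Burer and Monteiro classified its local minima when $(r+1)(r+2)/2>m+1$. We ask how far one has to travel in its feasible set. Under the same rank condition, we prove that any two feasible points $R_0,R_1$ are joined, up to an orthogonal factor, by a feasible path of length $O(m^{5/2})(\|R_0\|_F+\|R_1\|_F)$. If $(r+1)(r+2)/2>m+2$, the objective can be kept monotone along the path. Every feasible point then has a short descent path to a global minimum, provided one exists. The implied constant is absolute, and no genericity or constraint qualification is needed. Both rank conditions are sharp for joining two given points. For infinitely many $m$, one column fewer can force every path to the optimum to have length $2^{\Omega(\sqrt m)}$, even though all local minima are global.

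**Key words.** Semidefinite programming – Low-rank matrices – Descent paths – Geodesic diameter – Rank reduction – Augmented Lagrangian

## 1. Introduction

Consider the semidefinite program

$$\text{SDP}\qquad \min\ C\bullet X\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0,$$

and the nonlinear program that Burer and Monteiro [8] associated with it,

$$\text{NSDP}_r\qquad \min\ C\bullet RR^T\quad\text{s.t.}\quad \mathcal A(RR^T)=b,\quad R\in\Re^{n\times r}.$$

Here $\mathcal S^n$ is the space of symmetric matrices with the trace inner product $\bullet$, the map $\mathcal A:\mathcal S^n\to\Re^m$ is linear, and $m\ge1$. We do not assume an interior feasible point, a bounded feasible set, or independent constraints. Put

$$\tau(r):=r(r+1)/2,\qquad r_\ell:=\max\{r\text{ integer}:\tau(r)\le \ell\}.$$

Two results explain why about $\sqrt{2m}$ columns are enough. The first is due to Pataki [20]; see also Barvinok [3].

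**Theorem 1.1.** *Let $\mathcal B:\mathcal S^n\to\Re^\ell$ be linear. If $X$ lies in a face of dimension $d$ of a set $\{Y\succeq0:\mathcal B(Y)=v\}$, then $\operatorname{rank}(X)\le r_{\ell+d}$.*

The second was proved by Burer and Monteiro [9, Proposition 2.3 and Theorem 3.4], under standing assumptions of strict primal feasibility and attained strong duality.

**Theorem 1.2.** *Let $r\ge r_{m+1}$, and let $R$ be a local minimum of $\mathrm{NSDP}_r$. Then $RR^T$ is optimal for SDP, or it lies in the relative interior of a positive-dimensional face on which the objective is constant.*

Non-global local minima of the second kind do occur [19], so strict descent is not always possible. A flat face can, however, be crossed at no cost. The natural object is therefore a *descent path*, meaning a continuous feasible path along which the objective never increases. This paper asks how long such a path has to be.

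The question comes from the proof of Theorem 1.2. Its key step [9, Lemma 3.2] replaces a sequence of matrices by low-rank matrices with the same objective and constraint values. A compactness argument shows that the replacements converge, but gives no control over how far they wander. With $2r_{m+1}$ columns there is no difficulty, because the whole segment between two matrices of rank $r_{m+1}$ is available. At the rank of Theorem 1.2 the segment is generally unavailable, and the feasible set may be curved, singular and arbitrarily ill-conditioned.

Related work falls into three groups. The first concerns the landscape of $\text{NSDP}_r$. Under regularity assumptions, second-order critical points are optimal for almost every $C$ when $\tau(r)>m$ [7], and essentially this many columns are needed [22]. There are also polynomial iteration bounds for randomly perturbed problems [10]. Those bounds depend on tolerances and conditioning, and they concern approximate feasibility.

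The second group concerns paths in general sets. Larman and Rogers [14, 15] constructed connecting paths and increasing paths through the faces of dimension at most one of a convex body. Their results concern existence rather than length. The general bounds of D'Acunto and Kurdyka [11] on geodesic diameters of real algebraic sets are exponential in the number of variables.

The third group concerns the Hirsch problem for polyhedra, where one counts steps. Polynomial bounds for edge paths are known in terms of condition measures [12]. Natura [18] recently obtained a bound depending only on $m$ for circuit walks, which need not follow edges. We know of no earlier polynomial bound on path lengths in $\text{NSDP}_r$ that holds for all data near the rank $\sqrt{2m}$.

We prove that, for $r\ge r_{m+1}$, any two feasible points $R_0,R_1$ are joined, up to right multiplication of $R_1$ by an orthogonal matrix, by a feasible path of Frobenius length

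$$O(m^{5/2})\,\bigl(\|R_0\|_F+\|R_1\|_F\bigr).\tag{1}$$

For $r\ge r_{m+2}$ the objective can be kept monotone along the path. The two ranks coincide unless $m+2$ is a triangular number. Like a diameter bound for polyhedra, (1) is a geometric statement: the construction uses both endpoints and is not an algorithm for SDP.

Section 2 shows how to lift paths through the change of variables. Section 3 bounds the length of the path traced by the minimizer of a randomly perturbed objective. This bound has to be applied at infinitely many scales, and Section 4 shows that the contributions of the scales are summable, uniformly in the data. Section 5 proves (1) and a corresponding result for the augmented Lagrangian. Section 6 shows that the rank conditions are sharp and that lengths can be exponential just below them.

Several ideas are borrowed. Random parametric objectives come from the shadow simplex method [2, 12, 13]. Bounding the averaged Hessian of a support function is a standard device in online optimization [1]. The principle that only polynomially many scales matter goes back, in linear programming, to Vavasis and Ye [21]; see also Monteiro and Tsuchiya [17]. Our exponential example uses Yarotsky's sawtooth expansion of the square function [23], which was applied to quadratic optimization in [4].

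## 2. Some Facts Concerning Paths and Slices

A path is a continuous map on a compact interval, and $\operatorname{len}$ denotes its length in the Frobenius norm. We write $\|\cdot\|$ for the operator norm, both of matrices and of linear maps on the Euclidean space $\mathcal S^k$. All constants hidden by $O(\cdot)$ are absolute. A matrix is $O(\epsilon)$ if its operator norm is.

The first lemma says that discarding superfluous columns never lengthens a path. Its first step is the familiar Procrustes description of the Bures distance [5].

**Lemma 2.1.** *Let $P:[0,1]\to\Re^{n\times q}$ be a path of finite length with $\operatorname{rank}P(s)\le r$ for all $s$. Suppose $R_0\in\Re^{n\times r}$ satisfies $R_0R_0^T=P(0)P(0)^T$. Then there is a path $R$ in $\Re^{n\times r}$ with $R(0)=R_0$, $RR^T=PP^T$ and $\operatorname{len}(R)\le\operatorname{len}(P)$.*

*Proof.* Suppose first that single matrices satisfy $RR^T=PP^T$ and $\hat R\hat R^T=\hat P\hat P^T$, where $R,\hat R$ have $r$ columns and $P,\hat P$ have $q$ columns. The matrices $R^T\hat R$ and $P^T\hat P$ have the same nonzero singular values, namely the square roots of the nonzero eigenvalues of $PP^T\hat P\hat P^T$. For a suitable orthogonal $Q$, the trace of $R^T\hat RQ$ equals the sum of these values, and so is at least $\operatorname{tr}(P^T\hat P)$. Hence $\|R-\hat RQ\|_F\le\|P-\hat P\|_F$.

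Apply this successively along the grid $2^{-j}\mathbb Z\cap[0,1]$, starting from $R_0$. We obtain factors $R^j(s)$ of $P(s)P(s)^T$ with
$$\|R^j(s)-R^j(s')\|_F\le\operatorname{len}(P|_{[s,s']})$$
at all grid points $s<s'$. A diagonal subsequence converges at every dyadic rational. The limit obeys the same inequality, so it extends continuously to the required path. □

For a linear map $\mathcal B:\mathcal S^n\to\Re^\ell$ and $X\succeq0$, define the *slice*
$$\mathcal X(X):=\{Y\succeq0:\mathcal B(Y)=\mathcal B(X)\}.$$
When $\mathcal B(X)=(C\bullet X,\mathcal A(X))$, these are the iso-cost slices of [9]. We call $X$ *extreme* if it is an extreme point of its slice. In that case $\operatorname{rank}(X)\le r_\ell$ by Theorem 1.1. The following facts are standard.

**Lemma 2.2.** *(a) For each $X\succeq0$ there is an extreme $U\in\mathcal X(X)$ with $\operatorname{Range}(U)\subseteq\operatorname{Range}(X)$ and $\operatorname{tr}U\le\operatorname{tr}X$.*

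*(b) If $U$ is extreme, $Y\in\mathcal X(U)$ and $\operatorname{Range}(Y)\subseteq\operatorname{Range}(U)$, then $Y=U$.*

*Proof.* The members of $\mathcal X(X)$ with range in $\operatorname{Range}(X)$ form a closed face. Those of least trace form a nonempty compact face, and any extreme point of it proves (a). In (b), both matrices $U\pm\delta(Y-U)$ lie in $\mathcal X(U)$ for small $\delta>0$. □

## 3. Paths Generated by a Perturbed Objective

Let $G$ be uniformly distributed on $\mathcal G:=\{G\in\mathcal S^k:\|G\|\le1/2\}$, and let $\mathbb E$ denote expectation over $G$.

Call $\mathcal K\subset\mathcal S^k$ *admissible* if it contains a positive definite matrix and is defined by $Y\succeq0$, $\operatorname{tr}Y\le6k$, any number of linear equations, and at most two further weak linear inequalities. For such a set, let $\operatorname{Opt}(F)$ be the set of minimizers of $F\bullet Y$ over $\mathcal K$. Given $F_0,F_1\in\mathcal S^k$, we write $\Delta:=F_1-F_0$ and $F_s:=F_0+s\Delta$.

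**Lemma 3.1.** *For almost every $G$, the sets $\operatorname{Opt}(G+F_0)$ and $\operatorname{Opt}(G+F_1)$ are singletons, and $\dim\operatorname{Opt}(G+F_s)\le1$ for all $s\in[0,1]$.*

*Proof.* If $Y\in\operatorname{Opt}(F)$, then $Y$ is the projection of $Y-F$ onto $\mathcal K$. Thus $(F,Y)\mapsto Y-F$ is injective on the semialgebraic set $\{(F,Y):Y\in\operatorname{Opt}(F)\}$, which therefore has dimension at most $\tau(k)$.

By the dimension formula for fibers of semialgebraic maps [6, Section 9.3], the set $\Sigma_d:=\{F:\dim\operatorname{Opt}(F)\ge d\}$ is semialgebraic of dimension at most $\tau(k)-d$. So $\Sigma_1-F_0$, $\Sigma_1-F_1$ and $\bigcup_{s\in[0,1]}(\Sigma_2-F_s)$ are null sets. □

**Lemma 3.2.** *If $\Psi:\mathcal S^k\to\mathcal S^k$ is Lipschitz and $\|\Psi(G)\|\le h$ on $\mathcal G$, then $\mathbb E[-\operatorname{div}\Psi]\le2\tau(k)h$.*

*Proof.* For small $\delta>0$, the map $G\mapsto G-\delta\Psi(G)$ is injective and sends $\mathcal G$ into $(1+2\delta h)\mathcal G$. Comparing volumes gives
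$$1+\delta\,\mathbb E[-\operatorname{div}\Psi]+o(\delta)\le(1+2\delta h)^{\tau(k)}.$$
Now let $\delta\to0$. □

Since we measure length in the factor, we must control $Y^{1/2}$, and small eigenvalues of $Y$ matter. We handle all but the exponentially small ones by applying Lemma 3.2 to a matrix logarithm. The remaining ones are handled by an algebraic bound on the number of oscillations.

**Proposition 3.3.** *Let $\mathcal K$ be admissible and $\gamma>0$. Suppose that $\Delta\bullet(Y_0-Y_1)\le\gamma$ whenever $G\in\mathcal G$ and $Y_i\in\operatorname{Opt}(G+F_i)$ for $i=0,1$. Then there is a measurable function $\Lambda\ge0$ with*
$$\mathbb E\Lambda=O\Bigl(k^2\sqrt{\gamma\log(2+1/\gamma)}\Bigr)$$
*such that, for almost every $G$, a path $Y$ leads from the unique point of $\operatorname{Opt}(G+F_0)$ to the unique point of $\operatorname{Opt}(G+F_1)$ and satisfies:*

*(a) each point of the path lies in a set $\operatorname{Opt}(G+F_s)$, $s\in[0,1]$, of dimension at most one;*

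*(b) $\Delta\bullet Y$ is nonincreasing;*

*(c) $\operatorname{len}(Y^{1/2})\le\Lambda(G)$.*

*Proof.* For $\mu>0$, let $Y_\mu(F)$ minimize $F\bullet Y+\frac\mu2\|Y\|_F^2$ over $\mathcal K$. This is the projection of $-F/\mu$ onto $\mathcal K$. The map $Y_\mu$ is Lipschitz and is the gradient of a concave function. So it has a derivative $-\mathcal H$ almost everywhere, with $\mathcal H$ self-adjoint and positive semidefinite. Moreover, $\Delta\bullet Y_\mu(G+F_s)$ is nonincreasing in $s$. Set
$$\nu:=6\cdot11^{3\tau(k)+7},\qquad \sqrt\eta:=\frac{\min\{1,\sqrt\gamma\}}{2k^2\nu}.$$
For $Y(s)=Y_\mu(G+F_s)$, write
$$Y^{1/2}=P-\Xi,\qquad P:=(Y+\eta I)^{1/2}.$$
We bound the lengths of $P$ and $\Xi$ separately.

*The length of $P$.* Let $y_1,\dots,y_k$ be the eigenvalues of $Y+\eta I$, and work in a corresponding orthonormal eigenbasis. The derivative of the square root multiplies entry $(a,b)$ by $(\sqrt{y_a}+\sqrt{y_b})^{-1}$. The derivative $\mathcal M$ of the logarithm multiplies it by
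$$\frac{\log y_a-\log y_b}{y_a-y_b}\ \ge\ \frac2{y_a+y_b}\ \ge\ \frac1{(\sqrt{y_a}+\sqrt{y_b})^2},$$
where the first quotient means $1/y_a$ if $y_a=y_b$. For almost every $(G,s)$ we have $Y'=-\mathcal H\Delta$, and therefore
$$\|P'\|_F^2\le\mathcal H\Delta\bullet\mathcal M\mathcal H\Delta\le\operatorname{tr}(\mathcal M\mathcal H)\,(\Delta\bullet\mathcal H\Delta).\tag{2}$$
The last step bounds the largest eigenvalue of $\mathcal H^{1/2}\mathcal M\mathcal H^{1/2}$ by its trace.

For fixed $s$, the map $\Psi(G)=\log(Y_\mu(G+F_s)+\eta I)$ satisfies $-\operatorname{div}\Psi=\operatorname{tr}(\mathcal M\mathcal H)$. Also $\|\Psi\|\le\log(1/\eta)$, because $1/\eta\ge6k+1$. Lemma 3.2 gives
$$\mathbb E\operatorname{tr}(\mathcal M\mathcal H)\le2\tau(k)\log(1/\eta)=O\bigl(k^4\log(2+1/\gamma)\bigr).$$
For the other factor in (2),
$$\int_0^1\Delta\bullet\mathcal H\Delta\,ds=\Delta\bullet\bigl(Y_\mu(G+F_0)-Y_\mu(G+F_1)\bigr).$$
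The right side is bounded uniformly in $G$ and $\mu$. For almost every $G$ it converges, as $\mu\to0$, to a number at most $\gamma$. The Cauchy–Schwarz inequality on $\mathcal G\times[0,1]$ now yields
$$\limsup_{\mu\to0}\mathbb E\operatorname{len}(P)=O\Bigl(k^2\sqrt{\gamma\log(2+1/\gamma)}\Bigr).\tag{3}$$

*The length of $\Xi$.* Fix $G$, $\mu$, an entry $(a,b)$ and a number $v$. We claim that $\{s\in[0,1]:\Xi_{ab}(s)=v\}$ has at most $\nu$ connected components.

Since $\mathcal K$ contains a positive definite matrix, the KKT conditions characterize $Y=Y_\mu(G+F_s)$. They involve a matrix multiplier $S\succeq0$ and at most three nonnegative scalar multipliers. The multipliers of the equations can be eliminated by a linear projection. Substitute
$$Y=B_1^4,\qquad Y+\eta I=B_2^4,\qquad S=B_3^2$$
with symmetric $B_i$, so that $\Xi=B_2^2-B_1^2$. Write $s$, $1-s$, the scalar slacks and the scalar multipliers as squares. Our set is then a continuous image of a real algebraic set defined by equations of degree at most $6$ in at most $3\tau(k)+8$ variables. By Milnor's theorem [16], a set defined by equations of degree at most $d$ in $q$ real variables has at most $d(2d-1)^{q-1}$ components. This proves the claim.

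Only countably many level sets of $\Xi_{ab}$ contain an interval of positive length, and all others have at most $\nu$ points. Also $0\preceq\Xi\preceq\sqrt\eta I$, so $|\Xi_{ab}|\le\sqrt\eta$. By Banach's indicatrix theorem, the variation of a continuous function is the integral over $v$ of the cardinality of its level sets. Hence each entry has variation at most $2\nu\sqrt\eta$, and
$$\operatorname{len}(\Xi)\le2k^2\nu\sqrt\eta\le\sqrt\gamma.\tag{4}$$

*Passage to the limit.* Let $\Lambda(G)$ be the lower limit of $\operatorname{len}(Y^{1/2})$ along $\mu=1,\frac12,\frac13,\dots$. Each of these lengths is lower semicontinuous in $G$, so $\Lambda$ is measurable. Fatou's lemma, (3) and (4) give the bound on $\mathbb E\Lambda$.

Fix $G$ satisfying Lemma 3.1 with $\Lambda(G)<\infty$, and take a subsequence attaining the lower limit. Parametrize the curves $s\mapsto(s,Y(s)^{1/2})$ with constant speed on $[0,1]$. By the Arzelà–Ascoli theorem, a further subsequence converges uniformly. Each point $(s,Y^{1/2})$ of the limit curve has $Y\in\operatorname{Opt}(G+F_s)$, which gives (a) and the stated endpoints. Property (b) passes to the limit, and (c) follows from lower semicontinuity of length. □

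## 4. Analysis of the Scaled Subproblems

In this section $\mathcal B:\mathcal S^k\to\Re^\ell$ is any linear map. Let $U=\operatorname{Diag}(\alpha)$ and $V=\operatorname{Diag}(\beta)$ be positive semidefinite with $U+V=I$. We shall follow the slices of
$$X_t:=U+tV,\qquad 0<t\le1,$$
as $t$ is repeatedly halved. Note that $0\prec X_t\preceq I$.

At scale $t$, define
$$D:=X_t^{1/2},\qquad\Theta:=tVX_t^{-1}=\operatorname{Diag}(\theta),$$
so that $0\le\theta_a\le1$. Let $N$ be the diagonal zero-one matrix with $N_{aa}=1$ exactly when $\theta_a>1/2$. For symmetric $M$, let $\mathcal D_M(Z):=(MZ+ZM)/2$. Let $\mathcal P$ be the orthogonal projector of $\mathcal S^k$ onto $D(\operatorname{Im}\mathcal B^*)D$. Using brackets for the commutator, put
$$\epsilon(t):=\bigl\|[\mathcal P,\mathcal D_\Theta]\bigr\|+\|\Theta-N\|+\sqrt t.$$
Clearly $0<\epsilon(t)\le4$. The next lemma shows that this quantity is appreciable at only a few scales. The data determine where those scales are, but not how many there can be.

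**Lemma 4.1.** $\displaystyle\sum_{j=0}^\infty\epsilon(2^{-j})^{1/3}=O(\ell+k)$.

*Proof.* Write $t=e^u$, and let primes denote derivatives in $u$. We find a set $\Gamma\subset\Re$ of at most $2\ell+k+1$ points such that
$$\epsilon(e^u)=O\bigl(e^{-\operatorname{dist}(u,\Gamma)/2}\bigr)\qquad(u\le0).\tag{5}$$
The lemma follows by summing a two-sided geometric series for each point of $\Gamma$.

Put $0$ in $\Gamma$ to account for $\sqrt t$. If $\alpha_a\beta_a=0$, then $\theta_a\in\{0,1\}$. Otherwise put $u_a:=\log(\alpha_a/\beta_a)$ in $\Gamma$, and note that $\min\{\theta_a,1-\theta_a\}\le e^{-|u-u_a|}$. This accounts for $\|\Theta-N\|$.

For the commutator we may assume $\mathcal B\ne0$. Use the standard orthonormal basis of $\mathcal S^k$, indexed by pairs $a\le b$. In this basis $Z\mapsto DZD$ is diagonal, with entries $\sqrt{(\alpha_a+t\beta_a)(\alpha_b+t\beta_b)}$. The map $\mathcal D:=\mathcal D_\Theta$ is diagonal with entries $(\theta_a+\theta_b)/2$.

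Let $M$ be the matrix whose columns represent $DB_iD$, where the $B_i$ form a fixed basis of $\operatorname{Im}\mathcal B^*$. By the Cauchy–Binet formula,
$$p(t):=\det(M^TM)=\sum_{i=0}^{2\ell}p_it^i$$
is a nonzero polynomial with nonnegative coefficients. Since $M'=\mathcal DM$ and $\mathcal P=M(M^TM)^{-1}M^T$, we have
$$(\log p)'=2\operatorname{tr}(\mathcal P\mathcal D),\qquad \mathcal P'=\mathcal D\mathcal P+\mathcal P\mathcal D-2\mathcal P\mathcal D\mathcal P.$$
Also $\mathcal D'\succeq0$, because $\theta_a'=\theta_a(1-\theta_a)$. It follows that
$$(\log p)''\ge4\operatorname{tr}(\mathcal P\mathcal D^2-\mathcal P\mathcal D\mathcal P\mathcal D)=2\bigl\|[\mathcal P,\mathcal D]\bigr\|_F^2.\tag{6}$$

The left side of (6) is the variance of $i$ under weights proportional to $p_ie^{iu}$. Add to $\Gamma$ the breakpoints of the piecewise linear function $\max_{i:p_i>0}(\log p_i+iu)$. There are at most $2\ell$ of them.

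If $h:=\operatorname{dist}(u,\Gamma)\ge1$, a single index $i_*$ attains this maximum throughout $[u-h,u+h]$. Consequently $p_ie^{iu}\le e^{-|i-i_*|h}p_{i_*}e^{i_*u}$ for every $i$. The variance is then at most
$$2\sum_{d\ge1}d^2e^{-dh}=O(e^{-h}).$$
Together with (6), this proves (5) for $h\ge1$. For $h<1$ it follows from $\epsilon\le4$. □

Now fix $t$ and abbreviate $\epsilon=\epsilon(t)$. For $G\in\mathcal G$, $w\in[1,2]$ and $\sigma\in[1/2,1]$, consider
$$\text{SUB}_t(G,w,\sigma)\qquad\min\ (G+\Phi_w)\bullet Y\quad\text{s.t.}\quad Y\in\mathcal X(X_{\sigma t}),$$
where $\Phi_w:=(2-w)X_t^{-1}+(w-1)X_{t/2}^{-1}$. Observe that $\text{SUB}_t(G,2,1/2)$ is the same problem as $\text{SUB}_{t/2}(G,1,1)$.

In the variable $Z=D^{-1}YD^{-1}$, the subproblem becomes
$$\min\ \tilde F\bullet Z\quad\text{s.t.}\quad\mathcal PZ=\mathcal PJ_\sigma,\quad Z\succeq0,$$
with $\tilde F:=D(G+\Phi_w)D$ and $J_\sigma:=I-(1-\sigma)\Theta$. We have $\|DGD\|\le1/2$ and
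$$D\Phi_wD=(2-w)I+(w-1)(I-\Theta/2)^{-1}=I+(w-1)N+O(\epsilon).\tag{7}$$
The first equality in (7) and the definition of $J_\sigma$ give
$$\tfrac12I\preceq\tilde F\preceq\tfrac52I,\qquad\tfrac12I\preceq J_\sigma\preceq I.\tag{8}$$

The subproblem and its dual are thus strictly feasible. Solutions exist, and each solution $Z$ has a multiplier $W\in\operatorname{Im}\mathcal P$ with
$$S:=\tilde F-W\succeq0,\qquad SZ=0.$$
We call $(Z,W)$ an *optimal pair*.

The following lemma is what allows us to keep the objective monotone. When $\epsilon$ is small, the sensitivity $\Theta\bullet W$ of the optimal value to $\sigma$ is almost independent of the perturbation $G$.

**Lemma 4.2.** *(a) Every optimal pair has $\operatorname{tr}Z\le5k$. In particular, $Y=DZD$ satisfies $\operatorname{tr}Y\le5k$ and $Y\preceq5kX_t$.*

*(b) There are numbers $f$ and $\omega>0$, independent of $(G,w,\sigma)$, such that $\omega=O(k^2\epsilon)$ and every optimal pair satisfies*
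$$\Bigl|\frac{N\bullet Z}\sigma-f\Bigr|<\omega,\qquad\Bigl|\frac{\Theta\bullet W}w-f\Bigr|<\omega.$$

*Proof.* Since $W\bullet J_\sigma=W\bullet Z=\tilde F\bullet Z$, we have
$$\tilde F\bullet Z+S\bullet J_\sigma=\tilde F\bullet J_\sigma\le5k/2.$$
By (8), $\operatorname{tr}Z+\operatorname{tr}S\le5k$. This proves (a), and shows that $W=\tilde F-S$ has nuclear norm $O(k)$.

For (b), let $\mathcal T$ be either of the self-adjoint maps $\mathcal D_N$ and $2\mathcal D_N^2-\mathcal D_N$. The latter is $Z\mapsto NZN$. We have
$$\|[\mathcal P,\mathcal T]\|=O(\epsilon),\qquad\mathcal TJ_\sigma=\sigma\Theta+O(\epsilon),\qquad\mathcal T\tilde F=wN+O(\epsilon).\tag{9}$$
The first estimate holds because $\|\mathcal D_N-\mathcal D_\Theta\|\le\epsilon$ and $\|\mathcal D_N\|\le1$. The second holds because $\mathcal TJ_\sigma=NJ_\sigma$. For the third, note that $N_{aa}=1$ implies $\alpha_a<t\beta_a$. Thus $\|DN\|\le\sqrt{2t}$, so $DGDN=O(\epsilon)$, and (7) gives $\tilde FN=wN+O(\epsilon)$.

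Let $(Z,W)$ and $(\hat Z,\hat W)$ be optimal pairs for parameters $(G,w,\sigma)$ and $(\hat G,\hat w,\hat\sigma)$. Put $x:=N\bullet Z/\sigma$ and $y:=\Theta\bullet W/w$, and define $\hat x$ in the same way. Since $\mathcal PW=W$ and $\mathcal P(\hat Z-J_{\hat\sigma})=0$,
$$W\bullet\mathcal T(\hat Z-J_{\hat\sigma})=W\bullet[\mathcal P,\mathcal T](\hat Z-J_{\hat\sigma})=O(k^2\epsilon).$$
Using (9), we obtain
$$S\bullet\mathcal T\hat Z=\mathcal T\tilde F\bullet\hat Z-W\bullet\mathcal TJ_{\hat\sigma}+O(k^2\epsilon)=w\hat\sigma\,(\hat x-y)+O(k^2\epsilon).\tag{10}$$

Take the two pairs equal and $\mathcal T=\mathcal D_N$. The left side of (10) vanishes because $SZ=0$, so $|x-y|=O(k^2\epsilon)$.

Next take arbitrary pairs and the other choice of $\mathcal T$. The left side is now $S\bullet N\hat ZN\ge0$, so $y\le\hat x+O(k^2\epsilon)$. Hence $x\le\hat x+O(k^2\epsilon)$, and by symmetry $|x-\hat x|=O(k^2\epsilon)$. We may take $f$ to be the value of $x$ at any one optimal pair. □

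**Proposition 4.3.** *For each $t\in(0,1]$ there is a measurable $\Lambda_t\ge0$ with $\mathbb E\Lambda_t=O(k^3\epsilon(t)^{1/3})$ and the following property. For almost every $G$, the problems $\mathrm{SUB}_t(G,1,1)$ and $\mathrm{SUB}_{t/2}(G,1,1)$ have unique solutions, joined by a path $Y$ such that:*

*(a) $\mathcal B(Y)=\mathcal B(X_{\sigma t})$, where $\sigma$ is continuous and nonincreasing from $1$ to $1/2$;*

*(b) $\operatorname{rank}(Y)\le r_{\ell+1}$, $\operatorname{tr}Y\le5k$ and $Y\preceq5kX_t$;*

*(c) $\operatorname{len}(Y^{1/2})\le\Lambda_t(G)$.*

*Proof.* We apply Proposition 3.3 twice.

*Moving $\sigma$ from $1$ to $1/2$, with $w=1$.* If $\mathcal B(V)=0$, the subproblem does not depend on $\sigma$, and we leave $Y$ fixed. Otherwise choose $L\in\operatorname{Im}\mathcal B^*$ with $L\bullet tV=1$. Let $\mathcal K$ be the union of the slices $\mathcal X(X_{\sigma t})$ over $\sigma\in[1/2,1]$, intersected with $\{\operatorname{tr}Y\le6k\}$. On this set $\sigma=L\bullet(Y-U)$, so $\mathcal K$ is admissible. Take
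$$F_0:=X_t^{-1}-(f+\omega)L,\qquad F_1:=X_t^{-1}-(f-\omega)L.$$
These matrices do not depend on $G$. As $\Delta=2\omega L$, the hypothesis of Proposition 3.3 holds for any $\gamma\ge\omega$, and $\sigma$ is nonincreasing on the resulting path.

To identify the endpoints, let $\varphi(\sigma)$ be the optimal value of $\text{SUB}_t(G,1,\sigma)$. If $W$ is a multiplier at $\sigma$, weak duality gives
$$\varphi(\hat\sigma)\ge W\bullet J_{\hat\sigma}=\varphi(\sigma)+(\hat\sigma-\sigma)\,\Theta\bullet W.$$
By Lemma 4.2(b), $\varphi(\sigma)-(f+\omega)\sigma$ is therefore minimized only at $\sigma=1$, and $\varphi(\sigma)-(f-\omega)\sigma$ only at $\sigma=1/2$. By Lemma 4.2(a), the trace bound in $\mathcal K$ excludes no solution of any subproblem. Thus $\operatorname{Opt}(G+F_0)$ and $\operatorname{Opt}(G+F_1)$ are the solution sets of $\text{SUB}_t(G,1,1)$ and $\text{SUB}_t(G,1,1/2)$.

*Moving $w$ from $1$ to $2$, with $\sigma=1/2$.* Take
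$$\mathcal K:=\mathcal X(X_{t/2})\cap\{\operatorname{tr}Y\le6k\},\qquad F_0:=\Phi_1,\qquad F_1:=\Phi_2.$$
Then $\operatorname{Opt}(G+F_s)$ is the solution set of $\text{SUB}_t(G,1+s,1/2)$. By (7), $D\Delta D=N+O(\epsilon)$. For endpoint solutions $Y_i=DZ_iD$, Lemma 4.2 gives
$$\Delta\bullet(Y_0-Y_1)=N\bullet(Z_0-Z_1)+O(k\epsilon)=O(k^2\epsilon).$$

In both applications we may take $\gamma=Kk^2\epsilon$, with an absolute constant $K\ge1$. The bound of Proposition 3.3 becomes
$$O\bigl(k^3\sqrt{\epsilon\log(2+1/\epsilon)}\bigr)=O(k^3\epsilon^{1/3}).$$
Concatenating the two paths proves (a) and (c).

Finally, every point of either path solves one of the subproblems. The solution set of that subproblem is a face of its slice, and it is contained in a set $\operatorname{Opt}(G+F_s)$ of dimension at most one. Theorem 1.1 and Lemma 4.2(a) give (b). □

## 5. Short Paths in the Low-Rank Problem

We can now trace the image of a whole segment by a short path of low-rank matrices. This is a global and quantitative counterpart of [9, Lemma 3.2].

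**Theorem 5.1.** *Let $\mathcal B:\mathcal S^n\to\Re^\ell$ be linear, with $\ell\ge1$. Let $r\ge r_{\ell+1}$ and $R_0,R_1\in\Re^{n\times r}$. There are a path $R:[0,1]\to\Re^{n\times r}$ and a continuous nondecreasing function $\lambda$ from $[0,1]$ onto $[0,1]$ such that:*

*(i) $R(0)=R_0$ and $R(1)R(1)^T=R_1R_1^T$;*

*(ii) $\mathcal B(R(s)R(s)^T)=(1-\lambda(s))\,\mathcal B(R_0R_0^T)+\lambda(s)\,\mathcal B(R_1R_1^T)$ for all $s$;*

*(iii) $\operatorname{len}(R)=O(\ell^{5/2})(\|R_0\|_F+\|R_1\|_F)$.*

*If $r>r_\ell$, one can also arrange that $R(1)=R_1$.*

*Proof.* Apply Lemma 2.2(a) to $R_0R_0^T$ and $R_1R_1^T$, obtaining extreme matrices $\bar U$ and $\bar V$. The path
$$P(s)=\bigl[\sqrt{1-s}\,R_0,\ \sqrt s\,\bar U^{1/2}\bigr]$$
has rank at most $r$ and length at most $2\|R_0\|_F$. Along it, $PP^T$ moves from $R_0R_0^T$ to $\bar U$ within one slice. An analogous path leads from $\bar V$ to $R_1R_1^T$. By Lemma 2.1, it remains to join $\bar U$ to $\bar V$ using factors of rank at most $r$, with any fixed number of columns.

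Let $k:=\operatorname{rank}(\bar U+\bar V)\le2r_\ell=O(\sqrt\ell)$. If $k=0$, a constant path will do. Otherwise, simultaneous diagonalization gives $T\in\Re^{n\times k}$ of full column rank and diagonal $U,V\succeq0$ with
$$\bar U=TUT^T,\qquad\bar V=TVT^T,\qquad U+V=I.$$
Here $\|T\|\le\|R_0\|_F+\|R_1\|_F$. We apply Section 4 to the map $Y\mapsto\mathcal B(TYT^T)$, for which $U$ and $V$ are extreme.

Use Proposition 4.3 at all scales $t=2^{-j}$, $j\ge0$, both for the pair $(U,V)$ and for the pair $(V,U)$. By Lemma 4.1, the sum of all the corresponding functions $\Lambda_t$ has expectation
$$O\bigl(k^3(\ell+k)\bigr)=O(\ell^{5/2}).$$
Choose one $G$ that avoids the countably many exceptional null sets and for which this sum is $O(\ell^{5/2})$.

Concatenate the paths belonging to $(U,V)$. Along the result we have $Y\in\mathcal X(U+tV)$, where $t$ now denotes a continuous nonincreasing parameter tending from $1$ to $0$. Since $Y^{1/2}$ has finite length, $Y$ converges. The limit lies in $\mathcal X(U)$ and is at most $5kU$, so it equals $U$ by Lemma 2.2(b). Include this endpoint, and set
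$$P:=(1+t)^{-1/2}\,TY^{1/2}.$$
Then $\operatorname{rank}(P)\le r_{\ell+1}$, and
$$\mathcal B(PP^T)=(1-\lambda)\mathcal B(\bar U)+\lambda\mathcal B(\bar V),\qquad\lambda=\frac t{1+t}.$$
Because $t$ is monotone and $\|Y^{1/2}\|_F\le\sqrt{5k}$,
$$\operatorname{len}(P)\le\|T\|\bigl(\operatorname{len}(Y^{1/2})+\sqrt{5k}\bigr)=O(\ell^{5/2})\|T\|.$$

The pair $(V,U)$ gives a second such path, with $PP^T$ ending at $\bar V$ and $\lambda=1/(1+t)$. Both paths start at the same point, determined by the unique minimizer of $(G+I)\bullet Y$ over $\mathcal X(I)$. Traversing the first backward and the second forward proves (i)–(iii).

By [9, Lemma 2.1], two $n\times r$ factors of the same matrix differ by an orthogonal matrix, so $R(1)=R_1Q$. If $r>r_\ell$, the path passes through a factor $\bar R$ of $\bar U$ with rank less than $r$. Some reflection $Q_0$ then satisfies $\bar RQ_0=\bar R$. Multiplying the rest of the path by $Q_0$ if necessary, we may assume $\det Q=1$. Write $Q=\exp\Omega$ with $\Omega$ skew-symmetric and $\|\Omega\|\le\pi$. Appending $s\mapsto R_1\exp((1-s)\Omega)$ adds length at most $\pi\|R_1\|_F$. □

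Our main result follows by choosing $\mathcal B$.

**Theorem 5.2.** *Let $R_0$ and $R_1$ be feasible for $\mathrm{NSDP}_r$.*

*(i) If $r\ge r_{m+1}$, a feasible path of length (1) joins $R_0$ to $R_1Q$ for some orthogonal $Q$.*

*(ii) If $r\ge r_{m+2}$ and $C\bullet R_1R_1^T\le C\bullet R_0R_0^T$, the path can be chosen to be a descent path.*

*(iii) If $r\ge r_{m+2}$ and $X^*$ is any optimal solution of SDP, a descent path of length*
$$O(m^{5/2})\bigl(\|R_0\|_F+\sqrt{\operatorname{tr}X^*}\bigr)$$
*joins $R_0$ to a factor of an optimal solution of SDP.*

*Proof.* For (i), apply Theorem 5.1 with $\mathcal B=\mathcal A$. For (ii), use $\mathcal B(X)=(C\bullet X,\mathcal A(X))$ and $\ell=m+1$. With the same $\mathcal B$, Lemma 2.2(a) replaces $X^*$ by an optimal solution of rank at most $r_{m+1}$ and no larger trace. Applying (ii) to a factor of it proves (iii). □

The same paths serve for penalized problems. The next result applies in particular to the augmented Lagrangian of [8, 9], without the determinant term added in [9].

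**Corollary 5.3.** *Let $g:\Re^{m+1}\to\Re$ be convex, and suppose $X^*$ minimizes $\mathcal L(X):=g(C\bullet X,\mathcal A(X))$ over $X\succeq0$. If $r\ge r_{m+2}$, then every $R_0\in\Re^{n\times r}$ is joined to a global minimizer of $\mathcal L(RR^T)$ by a path along which $\mathcal L(RR^T)$ is nonincreasing. Its length satisfies the bound in Theorem 5.2(iii).*

*Proof.* With $\mathcal B(X)=(C\bullet X,\mathcal A(X))$, reduce the rank of $X^*$ by Lemma 2.2(a) and apply Theorem 5.1. Along the path, $\mathcal L$ is a convex function of $\lambda\in[0,1]$ with its minimum at $\lambda=1$. Such a function is nonincreasing. □

## 6. Sharpness of the Rank Conditions

We first observe that neither rank in Theorem 5.2(i)–(ii) can be lowered, whatever length is allowed.

**Proposition 6.1.** *Let $m\ge2$. For $r=r_{m+1}-1$, there are instances with feasible points $R_0,R_1$ such that no feasible path joins $R_0$ to any $R_1Q$. For $r=r_{m+2}-1$, there are instances with feasible points $R_0,R_1$ of equal objective value such that no descent path does so.*

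*Proof.* Let $n=r+1$, and consider
$$X=I_{n-2}\oplus\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix}.$$
This form is imposed by $\tau(n)-2$ equations, which may be repeated to reach a prescribed total. Such a matrix is positive semidefinite of rank at most $r$ exactly when $x^2+y^2=1$.

If $n=r_{m+1}$, we can afford the further equation $y=0$, which leaves two isolated matrices. If $n=r_{m+2}$, take $x$ as the objective. Every path on the circle from $(0,1)$ to $(0,-1)$ increases $x$ somewhere. □

In these examples the required paths do not exist. The next theorem shows that the length bound can also fail when descent to the optimum is always possible.

**Theorem 6.2.** *Let $r,j\ge1$, $m=\tau(r+1)+2j+1$ and $n=r+3j+3$. There is a strictly feasible instance of SDP with these dimensions such that:*

*(i) $\mathrm{NSDP}_r$ has the same optimal value as SDP, and every nonoptimal feasible point has a strictly decreasing feasible path to an optimal one; in particular, all local minima are global;*

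*(ii) every feasible $R$ satisfies $\|R\|_F^2\le n$;*

*(iii) from some feasible point, every feasible path to an optimal solution has length at least $2^j$.*

*For $r=2j+2$, we have $r=r_{m+1}-1=r_{m+2}-1$ and $2^j=2^{\Omega(\sqrt m)}$.*

*Proof.* Require the diagonal blocks of $X$ to be the two matrices
$$I_{r-1}\oplus\begin{pmatrix}1&z_0\\z_0&y\end{pmatrix},\qquad\begin{pmatrix}1&z_j\\z_j&\hat y\end{pmatrix},$$
of orders $r+1$ and $2$, followed by the scalars
$$z_i,\qquad p_i=2z_{i-1}-z_i,\qquad q_i=2-2z_{i-1}-z_i\qquad(i=1,\dots,j).$$
Entries outside these blocks are free. This takes $(\tau(r+1)-2)+2+2j$ equations. Add the equation
$$z_0-y=\sum_{i=1}^j4^{-i}z_i+4^{-j}(z_j-\hat y),\tag{11}$$
and minimize $z_0$.

Since $p_iq_i=4(z_{i-1}-z_{i-1}^2)-z_i-(z_i-z_i^2)$, a telescoping sum shows that (11) is equivalent to
$$y-z_0^2=\sum_{i=1}^j4^{-i}p_iq_i+4^{-j}(\hat y-z_j^2).\tag{12}$$
Taking all $z_i=1/2$, $\hat y=1$, $y$ from (12), and zeros outside the blocks gives a positive definite feasible point. At every feasible point, $z_1,p_1,q_1\ge0$ force $0\le z_0\le1$.

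Suppose $X$ is feasible with rank at most $r$. Its first block is then singular, so $y=z_0^2$. Every term on the right of (12) is nonnegative and must vanish. Hence
$$y=z_0^2,\qquad\hat y=z_j^2,\qquad z_i=\min\{2z_{i-1},\,2-2z_{i-1}\}\quad(i=1,\dots,j).\tag{13}$$
The feasible matrices $R$ are therefore exactly those with rows
$$v_1,\dots,v_r,\ z_0v_r;\qquad v,\ z_jv;\qquad\sqrt{z_i}\,a_i,\ \sqrt{p_i}\,a_i',\ \sqrt{q_i}\,a_i''\quad(i=1,\dots,j).$$
Here $v_1,\dots,v_r$ are orthonormal, $v,a_i,a_i',a_i''$ are unit vectors, $z_0\in[0,1]$ is arbitrary, and (13) holds.

Keeping these vectors fixed and decreasing $z_0$ to $0$ proves (i). Since $z_i+p_i+q_i=2-z_i$, we have $\|R\|_F^2\le r+3+2j$, which proves (ii).

By (13), $z_j$ alternates between $0$ and $1$ as $z_0$ runs through the multiples of $2^{-j}$. Along any feasible path from $z_0=1$ to $z_0=0$, the row of norm $\sqrt{z_j}$ therefore travels a distance of at least $2^j$. This proves (iii).

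Finally, for $r=2j+2$ we have $\tau(r+1)\le m$ and $m+2=\tau(r+2)-1$, which gives the last assertion. □

Two questions remain open. We do not know the best exponent in (1). Also, when $m+2$ is triangular and $r=r_{m+1}$, Proposition 6.1 rules out descent between arbitrary pairs of points, but we do not know whether short descent paths to an *optimal* point always exist.
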